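# Identifying Languages from Multiple Inaccurate Sources: When a Majority Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baliga, Jain and Sharma asked when a learner reading $k$ texts, at least $j$ of them acceptably inaccurate and the rest arbitrary, is as powerful as a learner reading one acceptable text. They gave partial answers for computable functions and stated that similar results hold for languages. This paper treats identification in the limit of r.e. languages, for $k/2<j<k$ and finite bounds on the inaccuracies, and finds a different theory.

For noisy and for incomplete texts, the question is answered in closed form for all values of the parameters. For imperfect texts it is answered unless the number $b$ of anomalies allowed in the grammar lies strictly between $a/2$ and $a$, where $a$ bounds the inaccuracies.

For all three kinds of text, it is determined exactly when extra anomalies can make up for a loss. A dichotomy is also proved: either a finite condition for merging the data holds and nothing is lost, or $b$ anomalies must be replaced by at least $2b-O(a)$. A loss that cannot be made up occurs already with three sources, one spurious datum and one anomaly. It never occurs for imperfect texts, but there the number of anomalies needed can be exponential in $b$ if $a$ and $k$ grow with $b$.

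**Key words.** inductive inference, language identification, inaccurate data, multiple sources, anomalies

**AMS subject classifications.** 68Q32, 03D80

## 1. Introduction

A learner of a language seldom listens to just one speaker. Most speakers make a few mistakes or leave a few sentences unsaid, and some may be speaking another language altogether. Suppose that the learner could succeed by listening to any one of the good speakers. Can it still succeed when it knows only that they form a majority?

Baliga, Jain and Sharma [2] formalized this question within Gold's model of identification in the limit [7], building on work about a single inaccurate source [6, 13]. For computable functions they showed that a majority suffices if the final program must be exact, and also if it may have any finite number of errors. With a fixed bound on the errors there can be a loss. For three sources, two of them $c$-noisy, they showed that $\lceil c/2\rceil$ extra errors make up for it. They left the general comparison open, and remarked without proof that similar results hold for language identification.

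The present paper determines what happens for languages. The result on exact identification carries over, but many of the others do not. Once anomalies are allowed, a majority may be insufficient even if the learner is then permitted any finite number of them. One faulty source among many may also double the anomalies, up to an additive one. The reason is that a grammar cannot withdraw a sentence, and a faulty source can exploit this one sentence at a time.

The closest other work is that of Jain and Sharma [9, 10]. They showed that $2/3$ is the success ratio above which a team of exact language learners, all reading one accurate text, can be replaced by one machine. Their diagonalization is adapted in Theorem 5.14. Learning from streams [11] concerns learners that share out the data and communicate. Adversarial sources have also been studied in the PAC model [12], where the question is one of sample size.

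Sections 2 and 3 fix notation and recall the single-source model. Section 4 defines the problem and discusses the results. Section 5 states and proves them.

## 2. Notation

$N$ is the set of natural numbers. The symbol $*$ means "finite", with $n<*<\infty$ for $n\in N$; a positive multiple of $*$ is $*$. The *distance* between sets $S$ and $L$ is the cardinality $|S\Delta L|$ of their symmetric difference. We write $S=^bL$ if it is at most $b$.

$W_p$ is the r.e. set generated by grammar $p$ in a fixed acceptable numbering, and $W_{p,s}$ is the finite part generated within $s$ steps. A *language* is an r.e. set. The members of $W_p\Delta L$ are the *anomalies*, or *errors*, of $p$ for $L$.

## 3. Preliminaries

A *text* is an infinite sequence over $N\cup\{\#\}$, where $\#$ is a pause. The set of numbers in a finite or infinite sequence is its *content*. A *learning machine* is a total computable map from finite sequences to grammars.

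Throughout, $\mathbf X$ is one of three kinds of inaccuracy: $\mathbf N$ (noisy), $\mathbf{In}$ (incomplete) or $\mathbf{Im}$ (imperfect).

**Definition 3.1** [6, 13]. Let $\mathrm{err}(S,L)=\infty$ if $\mathbf X=\mathbf N$ and $L\not\subseteq S$, or if $\mathbf X=\mathbf{In}$ and $S\not\subseteq L$. Otherwise let $\mathrm{err}(S,L)=|S\Delta L|$. A text with content $S$ is *$a$-acceptable* for $L$ if $\mathrm{err}(S,L)\le a$.

We often use that, for every set $E$,
$$\mathrm{err}(S,L)=\mathrm{err}(S\cap E,L\cap E)+\mathrm{err}(S-E,L-E).$$

**Definition 3.2** [6, 13]. $\mathbf M$ *$\mathbf X^a\mathbf{TxtEx}^b$-identifies* $L$ if, on every $a$-acceptable text for $L$, it converges to some $p$ with $W_p=^bL$. The collection $\mathbf X^a\mathbf{TxtEx}^b$ consists of the classes whose members are all identified in this way by one machine.

A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $Z$ if its content lies in $Z$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ with content in $Z$.

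**Lemma 3.3** (after Blum and Blum [3]). *Suppose that $\mathbf M$ $\mathbf X^a\mathbf{TxtEx}^b$-identifies $L$ and that $\mathrm{err}(S,L)\le a$.*

1. *$\mathbf M$ has a stabilizing sequence on $S$.*
2. *If $\sigma$ is stabilizing on $Z$ and $\mathrm{content}(\sigma)\subseteq S\subseteq Z$, then $W_{\mathbf M(\sigma)}=^bL$.*

*Proof.* If (1) failed, we could alternate between listing $S$ and forcing a mind change, and obtain an acceptable text on which $\mathbf M$ diverges. For (2), extend $\sigma$ to a text with content $S$. □

## 4. Multiple Inaccurate Texts

A machine with $k$ streams reads initial segments of $k$ texts. It converges to $p$ if it outputs $p$ whenever all the segments are sufficiently long. Since it may truncate them, we need only consider segments of equal length.

**Definition 4.1** (after [2]). Such a machine *$\mathbf{Mul}^j_k\mathbf X^c\mathbf{TxtEx}^d$-identifies* $L$ if it converges to some $p$ with $W_p=^dL$ whenever at least $j$ of its texts are $c$-acceptable for $L$. The corresponding collection of classes has the same name.

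From now on,
$$a,c\in N,\qquad c\le a,\qquad b\in N\cup\{*\},\qquad k/2<j<k,\qquad f=k-j.$$
Thus up to $f$ sources are faulty, and the others are at least as good as the single source.

**Definition 4.2.** The *price* $D(b)$ is the least $d\in N\cup\{*\}$ such that
$$\mathbf X^a\mathbf{TxtEx}^b\subseteq\mathbf{Mul}^j_k\mathbf X^c\mathbf{TxtEx}^d.$$
If there is no such $d$, then $D(b)=\infty$.

Always $D(b)\ge b$. Indeed, a constant machine identifies $\{L:L=^bN\}$ with $b$ anomalies, and fewer do not suffice even on accurate text [4]. Also, one text can be copied to all $k$ streams. So for $a=c$, one source and multiple sources have equal power exactly when $D(b)=b$.

**Definition 4.3.** A *configuration* is a finite set $\Omega$ with subsets $P_1,\dots,P_k$. Let $Y\subseteq N$ be finite.

1. Source $i$ *supports* $Y$ if $\mathrm{err}(P_i,Y)\le c$.
2. $Y$ is a *candidate* if it has at least $j$ supporters.
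3. A set $P$ *serves* $Y$ if $\mathrm{err}(P,Y)\le a$.

The parameters $(\mathbf X,a,c,j,k)$ are *mergeable* if, in every configuration, some $P\subseteq\Omega$ serves all candidates contained in $\Omega$.

Any $m$ candidates have a common supporter if $k>mf$. In particular, any two do.

Mergeability says that finite data from $k$ sources can always be cleaned into one acceptable data set. We show that nothing is then lost, although the learner never knows whether a missing datum is still to come. If the parameters are not mergeable, no use of the data avoids an asymptotic doubling of the anomalies.

Whether the price exists at all depends on whether *three* candidates can be served together. For imperfect texts they always can. For noisy and incomplete texts this may fail when $j/k\le2/3$. In this respect a mixture of spurious and missing data behaves better than either kind alone.

## 5. Results

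The first theorem describes the price.

**Theorem 5.1.** *Under the assumptions of Section 4, the following hold.*

1. *If the parameters are mergeable, then $D(b)=b$ for all $b$.*
2. *If they are not, then $D(b)\ge2(b-a)+1$ for all $b\in N$ with $b>a$.*
3. *$D(b)=\infty$ if and only if*
$$\mathbf X\ne\mathbf{Im},\qquad j/k\le2/3,\qquad\text{and}\qquad a<\min(2c,4b).\tag{†}$$
4. *If (†) fails and $b\in N$, then $D(b)\le2b+6bf/(j-f)$. If moreover $f=1$ and $k\ge4$, then $D(b)\le2b$.*

The bound in (4) is at most $8b$ for $j/k>2/3$, and it tends to $2b$ as $j/k\to1$. Theorem 5.19 shows that its growth as $j/k\to1/2$ cannot be avoided.

The second theorem says when multiple sources are no restriction.

**Theorem 5.2.** *Let $a\ge1$. In each case listed below,*
$$\mathbf{Mul}^j_k\mathbf X^a\mathbf{TxtEx}^b=\mathbf X^a\mathbf{TxtEx}^b\iff j/k>\theta.$$

| Kind | Parameters | $\theta$ |
|---|---|---|
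| $\mathbf N$, $\mathbf{In}$ | $b=0$ | $1/2$ |
| $\mathbf N$, $\mathbf{In}$ | $b=1$, $a\in\{1,3\}$ | $2/3$ |
| $\mathbf N$, $\mathbf{In}$ | $b=1$, $a=2$ | $3/4$ |
| $\mathbf N$, $\mathbf{In}$ | $b=1$, $a\ge4$ | $1/2$ |
| $\mathbf N$, $\mathbf{In}$ | $2\le b<*$ | $(a+1)/(a+2)$ |
| $\mathbf N$, $\mathbf{In}$ | $b=*$ | $2/3$ |
| $\mathbf{Im}$ | $2b\le a$, or $b=*$ | $1/2$ |
| $\mathbf{Im}$ | $a\le b<*$ | $1-2^{-(a+1)}$ |

The table is exhaustive for $\mathbf N$ and $\mathbf{In}$. We note two consequences before giving the proofs.

**Corollary 5.3.** *For $\mathbf X\in\{\mathbf N,\mathbf{In}\}$, we have $\mathbf X^1\mathbf{TxtEx}^1\not\subseteq\mathbf{Mul}^2_3\mathbf X^1\mathbf{TxtEx}^*$.*

This is a case of Theorem 5.1(3). It shows that the language analogues of Theorems 5.3(1,2), 5.9, 5.10, 5.16 and 5.19–5.21 of [2] are false.

**Corollary 5.4.** *Let $\mathbf X\in\{\mathbf N,\mathbf{In}\}$, $a=c$, $j=k-1$, $4\le k\le a+2$ and $2\le b<*$. Then $D(b)\in\{2b-1,2b\}$.*

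This follows from Theorem 5.1(4) and Theorem 5.16 below. For noisy texts of functions, the corresponding price is at most $b+\lceil a/2\rceil$ [2, Theorem 5.10].

### 5.1. Reduction to a Finite Window

For all the upper bounds, fix a machine $\mathbf M$ that $\mathbf X^a\mathbf{TxtEx}^b$-identifies a class containing $L$. Fix $k$ texts with contents $S_1,\dots,S_k$, at least $j$ of them $c$-acceptable for $L$.

The learner cannot know that it has found all the disagreements between the sources. It looks instead for a finite set outside which they do not affect $\mathbf M$.

**Definition 5.5.** Given finite sets $Y_0\subseteq\Omega$, form the configuration $P_i=S_i\cap\Omega$ and put
$$I=\{i:|P_i\Delta Y_0|\le3c\},\qquad\Gamma=\bigcup_{i\in I}(P_i\Delta Y_0),$$
$$\mathcal P=\{P:P\Delta Y_0\subseteq\Gamma\text{ and }P\text{ serves }Y_0\}.$$
Given also a sequence $\sigma_P$ with content in $P$ for each $P\in\mathcal P$, put
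$$g_P=\mathbf M(\sigma_P),\qquad Q_P=W_{g_P}\cap\Omega,\qquad E=\Big(\bigcup_{i\in I}S_i\cup\bigcup_{P\in\mathcal P}W_{g_P}\Big)-\Omega.$$
The finite object listing $\Omega$, $Y_0$ and all the $P_i$, $\sigma_P$ and $Q_P$ is a *window* if:

- (W1) $Y_0$ is a candidate, and $Q_P=^bY_0$ for all $P\in\mathcal P$;
- (W2) each $\sigma_P$ is stabilizing for $\mathbf M$ on $P\cup E$.

**Lemma 5.6.** *A window exists, and a machine can converge to one from the texts.*

*Proof.* Let $I'=\{i:|S_i\Delta L|\le3c\}$ and $\Gamma'=\bigcup_{i\in I'}(S_i\Delta L)$. There are finitely many $S$ with $S\Delta L\subseteq\Gamma'$ and $\mathrm{err}(S,L)\le a$. Choose a stabilizing sequence on each. By Lemma 3.3, the resulting grammars have at most $b$ errors for $L$.

Let $\Omega$ be a finite set containing $\Gamma'$, the contents of these sequences, the errors of these grammars, and $3c+1$ members of $S_i\Delta L$ for each $i\notin I'$. Put $Y_0=L\cap\Omega$. Then $I=I'$, $\Gamma=\Gamma'$ and $E=L-\Omega$. The sets $P\cup E$ are exactly the sets $S$ above, so (W1) and (W2) hold.

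Each assertion $P_i=S_i\cap\Omega$ or $Q_P=W_{g_P}\cap\Omega$ is the conjunction of a $\Sigma_1$ and a $\Pi_1$ statement relative to the texts. Condition (W1) is decidable from the listed sets. Condition (W2) is $\Pi_1$, because $E$ is r.e. in the texts. So "$w$ is a window" has the form $\exists u\forall v\,\psi(w,u,v)$, with $\psi$ decidable from the texts. The machine outputs the $w$ of the first pair $(w,u)$ not yet refuted. □

Now fix any window. For a candidate $Y$, let $\mathcal P(Y)$ be the set of members of $\mathcal P$ that serve $Y$. Call the candidate *viable* if $Q_P=^bY$ for all $P\in\mathcal P(Y)$. By (W1), $Y_0$ is viable.

These notions depend only on $Y\cap\Omega$ and on the number $|Y-\Omega|\le c$. Hence the finitely many families $\mathcal P(Y)$ with $Y$ viable can be computed from the window.

**Lemma 5.7.**

1. *Every supporter of a candidate belongs to $I$. If $i$ supports both $Y_0$ and a candidate $Y$, then $P_i\in\mathcal P(Y)$.*
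2. *Every viable $Y$ satisfies $Y=^{2b}Y_0$.*
3. *The set $Y^*=L-E$ is viable, and $W_{g_P}=^bL$ for all $P\in\mathcal P(Y^*)$.*

*Proof.* (1) A candidate shares a supporter with $Y_0$, so it is within distance $2c$ of $Y_0$. Its supporters therefore have $|P_i\Delta Y_0|\le3c$. The second assertion follows because $c\le a$.

(2) For a common supporter $i$ of $Y$ and $Y_0$, the set $Q_{P_i}$ is within distance $b$ of both.

(3) The acceptable sources support $L\cap\Omega$, so they lie in $I$ by (1). For each of them $S_i-E=P_i$, and hence $\mathrm{err}(P_i,Y^*)\le c$. Thus $Y^*$ is finite and is a candidate.

Let $P\in\mathcal P(Y^*)$ and $S=P\cup(L\cap E)$. Then $\mathrm{err}(S,L)=\mathrm{err}(P,Y^*)\le a$, and $\mathrm{content}(\sigma_P)\subseteq S\subseteq P\cup E$. Lemma 3.3 gives $W_{g_P}=^bL$. Removing $E$ from both sides gives $Q_P=^bY^*$. □

To bound $D(b)$, it now suffices to compute a good grammar from a window, without knowing which viable set is $Y^*$.

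For $\mathbf X=\mathbf N$, the *hull* of a family of candidates that includes $Y_0$ is its union. For $\mathbf X=\mathbf{In}$ it is the intersection. By Lemma 5.7(1), candidates are contained in $Y_0\cup\Gamma$ in the first case and contain $Y_0-\Gamma$ in the second. So a hull $P$ always satisfies $P\Delta Y_0\subseteq\Gamma$.

**Lemma 5.8.** *If (†) fails, then $\mathcal P(Y_1)\cap\mathcal P(Y_2)\ne\emptyset$ for all viable $Y_1,Y_2$.*

*Proof. Case 1: $k>3f$.* Take a common supporter of $Y_0,Y_1,Y_2$ and apply Lemma 5.7(1).

*Case 2: $\mathbf X=\mathbf{Im}$.* For $s=0,1,2$, put
$$Z_s=Y_s\cap\Gamma,\qquad r_s=c-|(Y_s\Delta Y_0)-\Gamma|.$$
If $i$ supports $Y_s$, then $P_i\cap\Gamma$ is within distance $r_s$ of $Z_s$. Thus $r_s\ge0$ and $|Z_s\Delta Z_t|\le r_s+r_t$.

Let $Z$ consist of the numbers in at least two of the $Z_s$. The three sets $Z\Delta Z_s$ are disjoint, so their sizes $u_s$ satisfy $u_s+u_t\le r_s+r_t$ for $s\ne t$. At most one $s$ has $u_s>r_s$. If there is one, change $Z$ at $u_s-r_s$ points of $Z\Delta Z_s$. Now $Z$ is within distance $r_t$ of each $Z_t$. Hence $Z\cup(Y_0-\Gamma)$ serves all three candidates and belongs to $\mathcal P$.

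*Case 3: $\mathbf X\ne\mathbf{Im}$ and $a\ge2\mu$, where $\mu=\min(c,2b)$.* Each of $Y_s-Y_0$ and $Y_0-Y_s$ has at most $c$ members, because of a common supporter. Each has at most $2b$ members by Lemma 5.7(2). For $\mathbf N$, the hull $P$ of $Y_0,Y_1,Y_2$ satisfies
$$P-Y_0=(Y_1-Y_0)\cup(Y_2-Y_0),\qquad P-Y_1\subseteq(Y_0-Y_1)\cup(Y_2-Y_0),$$
and symmetrically for $Y_2$. So $P$ serves all three. For $\mathbf{In}$, reverse every set difference. □

### 5.2. When Multiple Texts Are No Restriction

**Theorem 5.9.** *$D(b)=b$ if the parameters are mergeable, and also if $\mathbf X=\mathbf{Im}$ and $2b\le a$.*

*Proof.* It suffices to find $P\in\mathcal P$ that serves every viable set, and to output $g_P$. In the second case $P=Y_0$ works, by Lemma 5.7(2).

Suppose that the parameters are mergeable. Let $F$ be a set of $a+c$ numbers outside $\Omega$. Choose $P'\subseteq\Omega\cup F$ serving all candidates contained in $\Omega\cup F$, and put
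$$P=(P'\cap\Gamma)\cup(Y_0-\Gamma).$$
We show that $P$ serves every candidate $Y$; the case $Y=Y_0$ then gives $P\in\mathcal P$.

For $\mathbf N$, we have $Y\subseteq Y_0\cup\Gamma$ and $Y\cup Y_0\subseteq P'$. Hence $Y\subseteq P\subseteq P'$, which suffices.

For $\mathbf{In}$ and $\mathbf{Im}$, let $m=\mathrm{err}(Y_0-\Gamma,Y-\Gamma)$. Every supporter $i$ of $Y$ has $P_i-\Gamma=Y_0-\Gamma$, so $m\le c$. Since $P'$ serves $Y_0$, it contains at most $a$ members of $F$. Choose $F'\subseteq F-P'$ of size $m$, and let
$$Y'=(Y\cap\Gamma)\cup(Y_0-\Gamma)\cup F'.$$
Every supporter of $Y$ supports $Y'$. Therefore
$$\mathrm{err}(P,Y)=\mathrm{err}(P'\cap\Gamma,Y\cap\Gamma)+m\le\mathrm{err}(P',Y')\le a.\qquad\square$$

The next proof uses a theorem of Alon, Jin and Sudakov [1, Theorem 1.1]: a family of Hamming balls of radius $a$ in $\{0,1\}^n$ has a common point if every subfamily of at most $2^{a+1}$ balls has one.

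**Proposition 5.10.** *Let $a=c$. The parameters are mergeable if $\mathbf X\ne\mathbf{Im}$ and $k>(a+2)f$, or if $\mathbf X=\mathbf{Im}$ and $k>2^{a+1}f$.*

*Proof.* For $\mathbf N$, let $P$ consist of the numbers lying in at least $j$ of the $P_i$. Fix a candidate $Y$ and $j$ of its supporters. Then $Y\subseteq P$, and each member of $P-Y$ is spurious for at least $j-f$ of these supporters. So $|P-Y|\le ja/(j-f)$, which is less than $a+1$ because $j>(a+1)f$. Complementation within $\Omega$ gives the result for $\mathbf{In}$.

For $\mathbf{Im}$, any $2^{a+1}$ candidates have a common supporter. Apply the cited theorem to the balls around the candidates. □

A single anomaly is special, because a grammar that spends it inside the window is exact outside.

**Theorem 5.11.** *Let $\mathbf X\ne\mathbf{Im}$. If $a\ge4$, or if $a=3$ and $k>3f$, then $D(1)=1$.*

*Proof.* Lemma 5.8 applies. So any two viable sets are within distance 1 of a common $Q_P$, and within distance 2 of each other.

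If some candidates, including $Y_0$, agree outside a set of three points, then their hull lies in $\mathcal P$ and serves them all. We are therefore done if all viable sets agree outside three points. Assume that they do not.

The sets $Y\Delta Y_0$, for viable $Y$, have at most two members. Those with two members intersect pairwise, and each of them contains all those with one member. By our assumption, the pairs do not form a triangle, and there is not exactly one pair. So either there is no pair, or there are at least two and all share a point $x$. Put $Z=Y_0$ in the first case and $Z=Y_0\Delta\{x\}$ in the second. Here $x\in\Omega$, since viability is invariant under permutations of $N-\Omega$.

Thus $Z\subseteq\Omega$, and all viable sets are within distance 1 of $Z$. Call those different from $Z$ *leaves*. There are at least two leaves.

Let $\mathcal G=\mathcal P(Z)$ if $Z$ is viable, and $\mathcal G=\mathcal P$ otherwise. For a leaf $Y$, put
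$$\mathcal E(Y)=\{P\in\mathcal G\cap\mathcal P(Y):Q_P\ne Y\}.$$
For distinct leaves $Y$ and $Y'$, the sets $Y_0,Y,Y',Z$ agree outside three points. Let $P$ be the hull of the viable ones among them. Then $Q_P$ is within distance 1 of both $Y$ and $Y'$. These are at distance 2, so $Q_P$ equals neither. Hence $P\in\mathcal E(Y)\cap\mathcal E(Y')$.

Extend the sets $\mathcal E(Y)$ to a maximal intersecting family $\mathcal F$ of subsets of $\mathcal G$. Such a family is closed upward and contains exactly one of any two complementary sets. Output a grammar for
$$W=Z\cup\big\{y\notin\Omega:\{P\in\mathcal G:y\in W_{g_P}\}\in\mathcal F\big\}.$$
We have $W-E=Z$. Moreover, each error of $W$ in $E$ is made by $g_P$ for all $P$ in some member of $\mathcal F$.

If $Y^*=Z$, then $W$ has no error outside $E$. Two errors in $E$ would both be made by one $g_P$ with $P\in\mathcal P(Y^*)$, contrary to Lemma 5.7(3).

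If $Y^*$ is a leaf, then $W$ has one error outside $E$. An error in $E$ would be made by some $g_P$ with $P\in\mathcal E(Y^*)$. This grammar already has an error outside $E$, again contrary to Lemma 5.7(3). □

### 5.3. When Multiple Texts Are a Restriction

As in [2, Theorem 5.4], we use a finite code that is informative in one acceptable text and ambiguous in several. The following definition isolates the finite part of our diagonalizations.

Fix a configuration and a candidate $Y_0\subseteq\Omega$. Let $\mathcal S$ be the family of subsets of $\Omega$ that serve $Y_0$. For each $P\in\mathcal S$, fix $Q_P\subseteq\Omega$ with $Q_P=^bY_0$.

**Definition 5.12.** An *attack* is an algorithm that receives a set $Z\subseteq\Omega$, a cofinite set $R$ disjoint from $\Omega$ (given by its complement), and an enumeration of a set $W$. It enumerates sets $A_P\subseteq R$ for $P\in\mathcal S$. It also makes a finite nonempty sequence of *proposals* $(Y,B)$, where $Y\subseteq\Omega$ is a candidate and $B\subseteq R$ is finite.

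The attack *forces* $d\in N$ if its last proposal always satisfies:

- (F1) $|Q_P\Delta Y|+|A_P\Delta B|\le b$ for every $P\in\mathcal S$ that serves $Y$;
- (F2) $|Z\Delta Y|+|(W\cap R)\Delta B|\ge d$.

**Lemma 5.13.** *If some attack forces $d$, then $D(b)\ge d$.*

*Proof.* Let $\mathbf M_0,\mathbf M_1,\dots$ list the partial computable machines with $k$ streams. For each total $\mathbf M_e$ we define a language $L_e$ inside the $e$th column of a pairing function. We identify this column with $N$ and read grammars only within it.

Fix sequences $\alpha_1,\dots,\alpha_k$ of equal length with contents $P_1,\dots,P_k$. For a sequence $\tau$ avoiding $\Omega$, write $\mathbf M_e[\tau]=\mathbf M_e(\alpha_1\tau,\dots,\alpha_k\tau)$. All sequences $\tau$ below avoid $\Omega$. Let $\tau_0$ list $2a+1$ distinct numbers. We enumerate sets $A^e_P$ in stages, uniformly in $e$.

*Stage $s$.*

1. Put $K=\mathrm{content}(\tau_s)$ and enumerate $K$ into every $A^e_P$. Let $q=\mathbf M_e[\tau_s]$, $Z=W_{q,s}\cap\Omega$ and $R=N-(\Omega\cup K)$.
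2. Run the attack on $Z$, $R$ and $W_q$, copying each $A_P$ into $A^e_P$.
3. In parallel, search for an extension $\tau$ of $\tau_s$ with $\mathbf M_e[\tau]\ne q$, and for a member of $(W_q\cap\Omega)-Z$. If the second search succeeds first, put $\tau=\tau_s$.
4. When a search succeeds, stop the attack. Let $\tau_{s+1}$ properly extend $\tau$ and list everything so far put into any $A^e_P$. Go to stage $s+1$.

*Case 1: every stage ends.* Let $T=\bigcup_s\tau_s$ and $L_e=Y_0\cup\mathrm{content}(T)$. At least $j$ of the texts $\alpha_iT$ are $c$-acceptable for $L_e$. The machine $\mathbf M_e$ diverges on these $k$ texts, since otherwise neither search could end a sufficiently late stage. Every $A^e_P$ equals $\mathrm{content}(T)$.

*Case 2: stage $s$ never ends.* Then $Z=W_q\cap\Omega$. Let $(Y,B)$ be the last proposal, and put $L_e=Y\cup K\cup B$. Extend $\tau_s$ to a text $T$ with content $K\cup B$. At least $j$ of the texts $\alpha_iT$ are $c$-acceptable for $L_e$. On these $k$ texts $\mathbf M_e$ converges to $q$, which has at least $d$ errors by (F2). Here $A^e_P=K\cup A_P$.

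It remains to identify the class of all $L_e$ from one $a$-acceptable text. Column $e$ is the only column in which the text has more than $a$ distinct numbers. So the learner finds $e$ in the limit, and then also the set $P$ of members of $\Omega$ that the text shows in that column. This $P$ serves $L_e\cap\Omega$.

If $P\in\mathcal S$, the learner outputs a grammar for $Q_P\cup A^e_P$. This has at most $b$ errors, by the choice of $Q_P$ in Case 1 and by (F1) in Case 2.

If $P\notin\mathcal S$, then Case 2 holds. The learner simulates the construction, finds the last stage and its last proposal in the limit, and outputs a grammar for $L_e$. □

Configurations for $\mathbf X\ne\mathbf{Im}$ are described below for $\mathbf N$. Complementing all subsets of $\Omega$ turns them into configurations for $\mathbf{In}$, and preserves distances, support and service.

**Theorem 5.14.** *If (†) holds, then $D(b)=\infty$.*

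*Proof.* Let $\mu=\min(c,2b)$, so that $a<2\mu$. Let $\Omega$ be the union of two disjoint $\mu$-element sets $Y_1$ and $Y_2$, and let $Y_0=\emptyset$. Since $k\le3f$, we can choose the $P_i$ among $Y_1,Y_2,\Omega$, using each at most $f$ times. Then $Y_0,Y_1,Y_2$ are candidates, and no set serves all three.

If $P\in\mathcal S$ serves $Y_l$ with $l\in\{1,2\}$, let $Q_P$ consist of $\lfloor\mu/2\rfloor$ members of $Y_l$. It is within distance $b$ of both $Y_0$ and $Y_l$. For the other $P\in\mathcal S$, let $Q_P=\emptyset$.

Repeat the construction of Lemma 5.13 with a different step 2: enumerate $R$, one number at a time, into those $A^e_P$ for which $P$ serves $Y_2$. Case 1 is unchanged. In Case 2, following the idea of [9, 10], put
$$L_e=\begin{cases}Y_1\cup K&\text{if }W_q\text{ is infinite},\\ Y_2\cup K\cup R&\text{otherwise.}\end{cases}$$
Extend $\tau_s$ to a text $T$ with content $L_e-\Omega$. On the texts $\alpha_iT$, at least $j$ of which are acceptable, $\mathbf M_e$ converges to $q$. This grammar has infinitely many errors.

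A single-source learner that finds $P\in\mathcal S$ outputs a grammar for $Q_P\cup A^e_P$, which has at most $b$ errors in every case. If it finds $P\notin\mathcal S$, it locates the last stage in the limit. It conjectures the first of the two languages until the text shows more than $a$ members of $R$, and the second thereafter. □

The next argument produces the doubling. It makes the opposing grammar accept numbers that all the $A_P$ contain, and then exchanges them for numbers that fewer and fewer of the $A_P$ contain. Moving past one possible liar at a time is in the spirit of the chain arguments of distributed computing [5].

**Theorem 5.15.** *Suppose that, in some configuration, no subset of $\Omega$ serves all of the distinct candidates $Y_1,\dots,Y_r\subseteq\Omega$. Suppose also that each $P\subseteq\Omega$ has a set $Q_P\subseteq\Omega$ within distance $\rho$ of every $Y_l$ that $P$ serves. Then $D(\rho+t)\ge2t+1$ for every integer $t\ge1$.*

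*Proof.* Note that $r\ge2$. Take any of these candidates as $Y_0$. We describe an attack for $b=\rho+t$.

Given $Z$, renumber the candidates so that $Y_l\ne Z$ for $l\ge2$. For each $P\in\mathcal S$, choose an index $\pi(P)$ such that $P$ does not serve $Y_{\pi(P)}$. To place a number at *level* $l\in\{0,\dots,r\}$ is to enumerate it into those $A_P$ with $\pi(P)\le l$.

The attack keeps two disjoint sets, initially empty: a set $U\subseteq W$ of *trapped* numbers and a set $C$ of *settled* numbers. To settle a number is to raise it to level $r$ and move it into $C$. A *fresh* number is an unused member of $R$.

In a *round $(l,l')$*, the attack places a set $F$ of $t$ fresh numbers at level $l'$ and proposes $(Y_l,C\cup F)$. It waits until a member of $F$ appears in $W$. It then traps that member and settles the rest of $F$.

The attack runs as follows.

1. Place a set $F$ of $3t$ fresh numbers at level $r$ and propose $(Y_r,F)$. Wait until $t$ of them appear in $W$. Trap these and settle the others.
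2. For $l=r,r-1,\dots,2$, play $t$ rounds $(l,l-1)$. After each round, settle one trapped number of level $l$.
3. Play one round $(2,1)$.
4. Play $t$ rounds $(1,0)$. Then propose $(Y_1,C)$ and halt.

If the wait in step 1 never ends, then every $A_P$ equals $F$, and $W$ misses at least $2t+1$ members of $F$. So (F1) and (F2) hold.

In step 2, the phase for $l$ begins with $t$ trapped numbers of level $l$ and ends with $t$ of level $l-1$. Suppose that a round in step 2 or 3, with proposal $(Y_l,C\cup F)$, never ends. Then $|U|=t$, and every member of $U\cup F$ has level $l$ or $l-1$. If $P$ serves $Y_l$, then $\pi(P)\ne l$, so
$$A_P=\begin{cases}C\cup U\cup F&\text{if }\pi(P)<l,\\ C&\text{if }\pi(P)>l.\end{cases}$$
Both sets are at distance $t$ from $C\cup F$, which gives (F1). The set $W$ is wrong on all of $U\cup F$, and $Z\ne Y_l$. This gives (F2) with $d=2t+1$.

Throughout step 4 we have $|U|\ge t+1$, and all unsettled numbers have level at most 1. So $A_P=C$ for every $P$ serving $Y_1$, which gives (F1). If a round never ends, then $W$ is wrong on $U\cup F$, which has at least $2t+1$ members. If all rounds end, then $W$ is wrong on $U$, which now has $2t+1$ members. □

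#### 5.3.1. Noisy and Incomplete Texts

**Theorem 5.16.** *Let $\mathbf X\ne\mathbf{Im}$, $a=c$ and $k\le(a+2)f$. Then $D(b)\ge2b-1$ for $2\le b<*$. If $a=2$, then also $D(1)\ge2$.*

*Proof.* Let $|\Omega|=a+2$. Choose the $P_i$ among the sets $\Omega-\{x\}$, using each at most $f$ times. Every singleton in $\Omega$ is a candidate, and no set serves them all. Apply Theorem 5.15 with $Q_P=\emptyset$, $\rho=1$ and $t=b-1$.

Now let $a=2$ and $b=1$, and take $\Omega=\{0,1,2\}$. Choose the $P_i$ among $\Omega$ and its three two-element subsets, using each at most $f$ times. The empty set and the singletons are candidates. Let $Y_0=\{0\}$, so that $\mathcal S$ consists of the subsets containing 0. Let $Q_P=\emptyset$ for all $P$.

If $Z\ne\emptyset$, the attack proposes $(\{x\},\emptyset)$ for some $x\in\Omega$ with $|Z\Delta\{x\}|\ge2$. If $Z=\emptyset$, it takes fresh numbers $u,v$ and proceeds as follows.

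1. Put $u$ into $A_{\{0,1\}}$ and $A_\Omega$. Propose $(\{1\},\{u\})$ and wait for $u\in W$.
2. Put $v$ into $A_{\{0,1\}}$. Propose $(\emptyset,\{v\})$ and wait for $v\in W$.
3. Put $u$ into $A_{\{0,2\}}$. Propose $(\{2\},\{u\})$.

In steps 1 and 3, each $P\in\mathcal S$ serving the proposed singleton has $A_P=\{u\}$. In step 2, the set $\Omega$ does not serve $\emptyset$, and every other $A_P$ is $\emptyset$ or $\{u,v\}$. So (F1) holds. The two errors required by (F2) are $1,u$ in step 1, then $u,v$ in step 2, and $2,v$ in step 3. □

#### 5.3.2. Imperfect Texts

The next configuration is the example showing that the bound in [1] is tight.

**Theorem 5.17.** *Let $\mathbf X=\mathbf{Im}$, $a=c\le b<*$ and $k\le2^{a+1}f$. Then $D(b)\ge b+1$.*

*Proof.* Let $|\Omega|=a+1$, and use each subset of $\Omega$ as a $P_i$ at most $f$ times. Every $Y\subseteq\Omega$ is a candidate, since only the sources showing $\Omega-Y$ fail to support it. Let $Y_0=\emptyset$ and $Q_P=P$.

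The attack puts a set $F$ of $2(b-a)$ fresh numbers into all the $A_P$ and proposes $(\Omega-Z,F)$. If a set $U$ of $b-a$ of them appears in $W$, it proposes $(\Omega-Z,F-U)$. Condition (F1) holds in both cases, and the attack forces $(a+1)+(b-a)$. □

### 5.4. When the Restriction Can Be Compensated

A plain vote among the grammars in a window may fail, since most of them can be faulty. We first limit the number of spurious elements that a faulty grammar can contribute. A low voting threshold then becomes safe.

**Theorem 5.18.** *Suppose that (†) fails. If $b=*$, then $D(b)=*$. If $b\in N$, then $D(b)\le2b+6bf/(j-f)$, and $D(b)\le2b$ when $f=1$ and $k\ge4$.*

*Proof.* Fix a window. For $b=*$, output a grammar for
$$\bigcup_{Y\text{ viable}}\ \bigcap_{P\in\mathcal P(Y)}W_{g_P}.$$
By Lemma 5.8, this set lies between the intersection and the union of the $W_{g_P}$ with $P\in\mathcal P(Y^*)$. By Lemma 5.7(3), it is a finite variant of $L$.

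Let $b\in N$. Call a finite set $F$ *endorsed* if, for some viable $Y$,
$$|F-W_{g_P}|\le2b\quad\text{for all }P\in\mathcal P(Y).$$
This property is r.e. If $|F-L|\le b$, then $F$ is endorsed, with $Y=Y^*$. Conversely, an endorsed $F$ satisfies $|F-L|\le3b$, because $\mathcal P(Y)$ meets $\mathcal P(Y^*)$.

Choose a set $J$ of $j$ supporters of $Y_0$. It contains a set $H$ of $h=j-f$ supporters of $Y^*$. For $i\in J$, write $p_i=g_{P_i}$, and let $G_i$ be the union of those $W_{p_i,s}$ that are endorsed. These form a chain, so $|G_i-L|\le3b$. For $i\in H$ we have $G_i=W_{p_i}=^bL$.

Output a grammar for the numbers that lie in at least $h/2$ of the $G_i$. Each spurious number is spurious in at least $h/2$ of the $G_i$. Each missing number is missing from more than $h/2$ of the $G_i$ with $i\in H$. The number $d$ of errors therefore satisfies
$$\frac{dh}{2}\le\sum_{i\in H}|G_i\Delta L|+\sum_{i\in J-H}|G_i-L|\le hb+3bf.$$

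If $f=1$ and $k\ge4$, take instead the majority vote of the $p_i$ for three members $i$ of $J$. Two of these members lie in $H$, and every error of the vote is an error of one of their two grammars. □

The dependence on the margin $j-f$ is real.

**Theorem 5.19.** *Let $\mathbf X=\mathbf{Im}$ and $1\le a=c\le b<*$. For every positive integer $r\le\min\big(j/(j-f),\exp(a/486)\big)$,*
$$D(b)\ge r\lfloor(b-a)/2\rfloor.$$

*Proof.* Let $\Omega$ consist of $a$ disjoint triples. Form $Y_1,\dots,Y_r$ by deleting one uniformly random point from each triple, with all choices independent. The size of the intersection of three of these sets is a sum of $a$ independent variables in $[0,2]$, each of mean $8/9$. By Hoeffding's inequality [8], it is at least $a$ with probability at most $\exp(-a/162)$. Since $\binom r3<\exp(a/162)$, we can fix the sets so that any three have fewer than $a$ common points.

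Let $f$ sources show $\Omega$. Let the other $j$ show $a$-element subsets of $\Omega$, with at least $j-f$ of them showing a subset of $Y_l$ for each $l$. Then $Y_0=\emptyset$ and $Y_1,\dots,Y_r$ are candidates. A set serving both $Y_0$ and $Y_l$ is an $a$-element subset of $Y_l$. So each $P\in\mathcal S$ serves at most two of $Y_1,\dots,Y_r$.

Put $Q_P=P$ and $t=\lfloor(b-a)/2\rfloor$. Starting with $C=\emptyset$, the attack does the following for $l=1,\dots,r$.

1. Put a set $F$ of $(r+1)t$ fresh numbers into those $A_P$ for which $P$ serves $Y_l$. Propose $(Y_l,C\cup F)$.
2. Wait until $t$ members of $F$ appear in $W$, and call them trapped. Put the other members into $C$ and into every $A_P$.

Finally it proposes $(Y_0,C)$.

At each proposal $(Y,B)$, if $P$ serves $Y$, then $A_P\Delta B$ consists of at most $2t$ trapped numbers. This gives (F1). An endless wait leaves more than $rt$ members of $F$ outside $W$. At the final proposal, $W$ contains $rt$ trapped numbers. So the attack forces $rt$. □

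Thus, for imperfect texts with $a=c\ge2$, $b\ge2a$ and $a\ge486\ln(j/(j-f))$, the price is $\Theta(bj/(j-f))$, with absolute constants. Taking $b=2a$, $j=\lfloor\exp(a/486)\rfloor$ and $k=2j-1$, for large $a$, gives a price that is finite and exponential in $b$.

### 5.5. Proofs of the Main Theorems

*Proof of Theorem 5.1.* Part (1) is in Theorem 5.9. For (2), take a configuration that violates mergeability, and apply Theorem 5.15 to all its candidates in $\Omega$, with $Q_P=P$ and $\rho=a$. Parts (3) and (4) are Theorems 5.14 and 5.18. □

*Proof of Theorem 5.2.* Put $c=a$. We must decide when $D(b)=b$. For all three kinds, the cases $b=0$ and $b=*$ follow from Theorem 5.1(3,4).

Let $\mathbf X\ne\mathbf{Im}$. If $j/k>(a+1)/(a+2)$, then $k>(a+2)f$, and equality holds by Proposition 5.10 and Theorem 5.9. Otherwise Theorem 5.16 shows that it fails for $2\le b<*$, and for $b=1$ with $a=2$. For $b=1$, it also fails when $a\le3$ and $j/k\le2/3$, by Theorem 5.14. The remaining cases with $b=1$ are those of Theorem 5.11.

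Let $\mathbf X=\mathbf{Im}$. The case $2b\le a$ is in Theorem 5.9. For $a\le b<*$, equality holds when $k>2^{a+1}f$, by Proposition 5.10 and Theorem 5.9. It fails otherwise, by Theorem 5.17. □

## 6. Conclusion

For language identification from noisy or incomplete texts, we determined exactly when multiple sources are as good as one. For all three kinds of inaccuracy, we determined when extra anomalies can make up for a loss. We also showed that failure to merge the data asymptotically at least doubles the anomalies. Exact identification needs only a majority of acceptable sources. Identification with a fixed bound of two or more anomalies, from $a$-noisy or $a$-incomplete texts, needs a fraction above $(a+1)/(a+2)$ if nothing is to be lost.

Two questions remain open. Theorem 5.2 does not cover imperfect texts with $a/2<b<a$. Also, when the price is finite and exceeds $b$, we have in general bounded it and not computed it. In the setting of Corollary 5.4 the two bounds differ by one.
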